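# The Cost of Replacing Feedback by Dynamic Synapses

Claude

*Autonomous unpublished manuscript*

**Feedforward networks with dynamic synapses can approximate every time-invariant filter with fading memory. On these filters, feedback can only save hardware. We determine how much it can save, counting dynamic synapses and leaving static gates free. Consider a smooth recurrent system with bounded rates and $n$ state variables that forgets its initial state within time $T$. Fix the accuracy and the number of inputs, and let $n\le e^{cT}$ for a small constant $c$. A feedforward network that also receives a periodic timing signal can then replace the system with $O(nT/\log nT)$ dynamic synapses. This is optimal. For an explicit noise-free recurrent network with five inputs and $O(n)$ gates, every feedforward network with continuous gates needs $\Omega(nT/\log nT)$ dynamic synapses, whatever its depth, weights, and timing signals. At depth $L$ it needs at least $e^{\Omega(T/L)}/2n$. For this example, $O(nT)$ synapses suffice without a timing signal. For clocked systems that receive one scalar sample per step, the worst-case cost over $T\ge 5n$ steps is of order $\sqrt{nT}$.**

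## 1 Introduction

The efficacy of a biological synapse depends on its recent input. In the simplest model of facilitation, the presynaptic activity $x(t)$ is multiplied by

$$w(t)=w\cdot\Big(1+\rho\int_0^\infty x(t-\tau)e^{-\tau/\gamma}\,d\tau\Big). \tag{1.1}$$

Building on Boyd and Chua (1985), Maass and Sontag (2000) proved that feedforward networks with such synapses approximate exactly the time-invariant filters with fading memory, and that one layer is enough. They proposed the size of the network as a measure of the complexity of a filter. They left open how large the networks for specific filters have to be, and what recurrent connections contribute.

These two questions meet in one problem. Feedback can create memory that does not fade (Maass, Joshi, & Sontag, 2007). But if a recurrent circuit has fading memory, the approximation theorem says that its feedback can be removed. What does the removal cost?

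Unrolling a circuit with $n$ state variables over a memory span $T$ suggests a cost of order $nT$. There are reasons to expect much less. A real variable can hold arbitrarily many bits, static gates can approximate any continuous function, and parallel algorithms often combine $T$ steps in $\log T$ rounds.

We show that in the worst case all of this gains just one logarithmic factor. For smooth systems with bounded rates and $n\le e^{cT}$, and for feedforward networks with a periodic timing signal, the number of dynamic synapses needed at fixed accuracy is

$$\Theta\!\left(\frac{nT}{\log nT}\right). \tag{1.2}$$

At depth $L$, the logarithm of this number is $\Theta(T/L+\log nT)$. The reduction to one layer can thus have an exponential cost.

Only the upper bounds need the timing signal. The lower bounds hold in the original model and in a much larger one. They allow any continuous static computation, linear recurrences with input-dependent coefficients, and nonlinear feedback loops, provided that these loops are slightly smaller than the loop being replaced.

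Previous work gives mainly upper bounds. Small dynamic networks fit particular quadratic filters well in simulations (Natschläger, Maass, Sontag, & Zador, 2001). Contracting recurrent networks can be approximated by truncation (Miller & Hardt, 2019). Stacks of linear recurrences and static nonlinearities, now called state-space models, are universal (Wang & Xue, 2023; see also Muca Cirone, Orvieto, Walker, Salvi, & Lyons, 2024).

Limitations of such stacks have been derived from conjectures in circuit complexity (Merrill, Petty, & Sabharwal, 2024), from communication arguments at finite precision (Zubić, Li, Wang, & Scaramuzza, 2026), and from Lie-algebraic obstructions at fixed depth (Heo, Ngotiaoco, Irie, Gershman, & Sabatini, 2026). The lower bound in equation 1.2 is unconditional. It restricts neither precision nor depth, and it applies to approximation with constant error.

Section 2 defines the models. Section 3 proves the results for continuous time, and section 4 treats sampled inputs. Section 5 discusses their scope.

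## 2 Basic Concepts

Let $U$ be the class of functions from $\mathbb R$ into $[-1,1]$ with Lipschitz constant 1. Up to an affine change in the units of firing rate and time, this is the input class of Maass and Sontag (2000). We write $\|\cdot\|$ for the max-norm and for the matrix norm that it induces.

A *filter* $\mathcal F$ maps each $u\in U^d$ to a function $\mathcal Fu$ of time. It is *time invariant* if it commutes with shifts. It has *fading memory* if $\mathcal Fu(0)$ is continuous in $u$ with respect to uniform convergence on bounded intervals of the past. A network approximates $\mathcal F$ *within* $\varepsilon$ if its error is at most $\varepsilon$ for all $u\in U^d$ and all $t$.

**Definition 1.** A *dynamic network* is a feedforward network of logistic gates, with a linear output, in which each synapse is either static or of the form 1.1. Its *depth* is the largest number of dynamic synapses on a path. A *timing signal* is a pair of additional inputs $\cos(2\pi t/P)$ and $\sin(2\pi t/P)$, with a period $P$ chosen by the designer.

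For constructions it is easier to use *trace networks*. These have variables

$$h_j(t)=\int_0^\infty \varphi_j\big(u(t-\tau),h_1(t-\tau),\dots,h_{j-1}(t-\tau)\big)\,e^{-\tau/\gamma_j}\,d\tau,\qquad j=1,\dots,m,$$

and an output $\psi(u(t),h(t))$, where $\varphi_j$ and $\psi$ are continuous and $\gamma_j>0$. The depth is at most $L$ if the variables can be arranged in $L$ layers so that each $\varphi_j$ reads only earlier layers.

**Lemma 1.** *A trace network with $m$ variables and depth $L$ can be approximated arbitrarily well by dynamic networks with $m$ dynamic synapses and depth at most $L$.*

**Proof.** All signals are bounded uniformly in $u$. Choose $\eta>0$ so that $|\eta\varphi_j|\le 1/4$ on their range. Static networks approximate continuous functions on compact sets (Leshno, Lin, Pinkus, & Schocken, 1993). Once the earlier variables are available, we can therefore make a gate whose output $x$ approximates $1/2+\eta\varphi_j$.

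Connect it to a second gate by one synapse of the form 1.1, with $w=\rho=1$ and $\gamma=\gamma_j$. The integral in equation 1.1 approximates $\gamma_j/2+\eta h_j$. It is a continuous function of the outputs of the two gates, because $x$ stays away from 0 and the logistic function is invertible. By induction on $j$ and uniform continuity, all errors can be made arbitrarily small. ∎

The lower bounds concern a more general model.

**Definition 2.** A *cascade* is a sequence of vector variables $h^1,h^2,\dots$, called *modules*, with

$$\dot h^k=\varphi^k(t,u,h^1,\dots,h^k),$$

and an output $\psi(t,u(t),h(t))$. Each $\varphi^k$ is continuous, and locally Lipschitz in $h^k$. Every input is assigned a solution on $\mathbb R$ whose values up to time $t$ depend only on the input up to time $t$. The *size* $m\ge1$ of the cascade is its total dimension. A module is *affine* if $\varphi^k=Ah^k+b$, where the matrix $A$ and the vector $b$ are functions of $t,u,h^1,\dots,h^{k-1}$.

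**Remark 1.**

1. A dynamic network with $m$ dynamic synapses and depth $L$ is a cascade of size $m$ with $L$ affine modules. This holds for any continuous activation function and any number of static gates.
2. The same applies to the synapses of Tsodyks, Pawelzik, and Markram (1998). Their facilitation and depression variables obey equations of the form $\dot h=\rho x-(\rho x+1/\gamma)h$ and $\dot h=1-(\rho x+1/\gamma)h$. A synapse with both mechanisms contributes two variables in series.
3. Linear membrane filters are affine modules. So are layers of continuous-time state-space models, including those with dense, input-dependent matrices.
4. The explicit dependence on $t$ covers every continuous timing signal.

**Definition 3.** A *recurrent system* is given by

$$\dot z=f(z,u),\qquad y=\psi(z),\qquad z\in\mathbb R^n,$$

where every $u\in U^d$ has exactly one solution that is bounded on $\mathbb R$. The output of this solution defines a filter $\mathcal F$.

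The system is *$\Lambda$-regular*, for $\Lambda\ge1$, if $f$, its Jacobian $D_zf$, and $\psi$ are $\Lambda$-Lipschitz in all their arguments, and $\|f(0,u)\|\le\Lambda$. It *forgets to accuracy $\varepsilon$ in time $T$* if, for every $u$ and $t_0$, the solution with $z(t_0)=0$ has output within $\varepsilon$ of $\mathcal Fu(t)$ for all $t\ge t_0+T$.

Regularity fixes the unit in which $T$ is measured. The usual equations $\dot z=-z+\sigma(Wz+W'u+b)$, with logistic $\sigma$, satisfy its conditions on $f$ when the absolute row sums of $W$ and $W'$ are bounded.

## 3 Computations on Temporal Patterns

**3.1 Characterizing the Cost of Removing Feedback.** For an integer $n\ge1$, an *$n$-stage* of a cascade is either one affine module, of any dimension, or a run of consecutive modules of total dimension less than $n$.

**Theorem 1.** *There are absolute constants $0<c\le1\le C$ with the following property. For every integer $n\ge1$ and every $T\ge1$, there is a $C$-regular recurrent system with five inputs, built from $n+2$ leaky integrators and at most $Cn$ static gates. The gates have a piecewise quadratic sigmoidal activation and weights bounded by $C$. Its filter $\mathcal F_{n,T}$ satisfies the following for $0<\varepsilon<1$.*

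*(a) $\mathcal F_{n,T}$ is time invariant and has fading memory. If $T\ge C\ln(2/\varepsilon)$, the system forgets to accuracy $\varepsilon$ in time $CT\ln(2/\varepsilon)$.*

*(b) A dynamic network without a timing signal approximates $\mathcal F_{n,T}$ within $\varepsilon$ with at most $Cn(T+\ln(1/\varepsilon))$ dynamic synapses.*

*(c) If a cascade of size $m$ consists of $K$ consecutive $n$-stages and approximates $\mathcal F_{n,T}$ with error less than $1/2$, then*

$$K\ln(2nm)\ge cT. \tag{3.1}$$

**Corollary 1.** *Suppose that a cascade of size $m$ approximates $\mathcal F_{n,T}$ with error less than $1/2$.*

*(a) If it consists of $L$ affine modules, then $m\ge e^{cT/L}/(2n)$.*

*(b) If each module is affine or has dimension less than $n$, and if $T\ge2$ and $\ln(nT)\le cT/4$, then*

$$m\ge\frac c8\cdot\frac{nT}{\ln(nT)}.$$

*In particular, these bounds hold for the number of dynamic synapses of a dynamic network of depth $L$, with or without a timing signal.*

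**Proof.** Part (a) is inequality 3.1 with $K=L$.

For part (b), begin with one stage per module. Merge two neighboring stages whenever their total dimension is less than $n$. At the end, any two neighbors have total dimension at least $n$, so $K\le 2m/n+1$. We may assume $m\le nT$, and then $\ln(2nm)\le2\ln(nT)$. Hence $2m/n+1\ge cT/(2\ln(nT))$. The right side is at least 2, and the claim follows. ∎

The next theorem gives the matching upper bounds for every regular system.

**Theorem 2.** *Fix $\Lambda$, $d$, and $0<\varepsilon<1$. There is a constant $C'$ with the following property. Suppose that a $\Lambda$-regular system with $d$ inputs and $n$ state variables forgets to accuracy $\varepsilon$ in time $T\ge1$. For every $\beta\in[1,T]$, its filter is approximated within $2\varepsilon$ by a dynamic network with a timing signal, depth at most $C'T/\beta$, and at most*

$$C'\left(nT/\beta+e^{4\Lambda\beta}\right)$$

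*dynamic synapses. It is also approximated within $2\varepsilon$ by such a network of depth 1 with at most $e^{C'T}$ dynamic synapses.*

Let $S(n,T)$ be the least number of dynamic synapses that suffices, with a timing signal and error $2\varepsilon$, for every system as in theorem 2. Let $S_L(n,T)$ be the corresponding number for depth at most $L$.

**Corollary 2.** *Fix $\Lambda\ge C$, $d\ge5$, and $0<\varepsilon<1/4$. There is a $c'>0$ such that for all sufficiently large $T$, all $3\le n\le e^{c'T}$, and all $L\ge1$,*

$$S(n,T)=\Theta\!\left(\frac{nT}{\ln(nT)}\right),\qquad \ln S_L(n,T)=\Theta\!\left(\frac TL+\ln(nT)\right).$$

**Proof.** For the upper bound on $S$, take $\beta=\ln(nT)/(8\Lambda)$ in theorem 2. For $S_L$, take $\beta=\max(1,C'T/L)$ if $L\ge C'$, and the network of depth 1 otherwise.

For the lower bounds, use theorem 1 with $n-2$ in place of $n$ and $T/(C\ln(2/\varepsilon))$ in place of $T$. Corollary 1(b) gives the bound on $S$, and hence $\ln S_L\ge\frac12\ln(nT)$ for large $T$. Corollary 1(a) gives $\ln S_L+\ln(2n)=\Omega(T/L)$. Together these give the bound on $S_L$. ∎

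**3.2 A Recurrent Network That Follows Pointers.** The network of theorem 1 holds an address. It uses the address to read $n$ numbers from a table encoded in the input, and then turns one of these numbers into its next address. A table with $M$ rows costs only $O(\log nM)$ time, because the input can carry a long table at small amplitude.

We use the activation function

$$\theta(s)=\begin{cases}0,&s\le0,\\ 2s^2,&0\le s\le\frac12,\\ 1-2(1-s)^2,&\frac12\le s\le1,\\ 1,&s\ge1.\end{cases}$$

Its derivative is Lipschitz. Since $\theta(s)+\theta(-s)=2s^2$ for $|s|\le1/2$, a constant number of gates computes products exactly on any fixed bounded range. The function

$$\operatorname{sat}(s)=2\theta\big((1+s)/4\big)-2\theta\big((1-s)/4\big)$$

is bounded and equals $s$ on $[-1,1]$. We apply it to vectors coordinatewise.

The inputs are $u=(u_{\rm on},u_{\rm pos},u_{\rm tab},u_{\rm sel},u_{\rm amp})$. For $x=(a,x_1,\dots,x_n)$, define a vector field $V$ by

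$$\begin{aligned}
V_0(x,u)&=u_{\rm amp}\,(a-u_{\rm pos})+\frac{u_{\rm sel}}{n}\sum_{i=1}^n x_i\,\theta\Big(u_{\rm pos}-\frac{i-1/2}{2n}\Big),\\
V_i(x,u)&=u_{\rm tab}\;\theta\Big(u_{\rm pos}-\frac{i-1+a}{2n}\Big),\qquad i=1,\dots,n.
\end{aligned}$$

Put $G(x,u)=\operatorname{sat}(x)+V(\operatorname{sat}(x),u)$. This map is bounded by an absolute constant, and it has an absolute Lipschitz constant $\Lambda_0\ge1$ in $x$. With $\kappa=32\Lambda_0$, the system is

$$\begin{aligned}
\dot r&=\big(\theta(u_{\rm on})-r/\kappa\big)/T,\\
\dot x&=-x+g\,G(x,u),\qquad g=\theta(u_{\rm on})\,\theta(8-r),\\
y&=\theta(2-r)\operatorname{sat}(a).
\end{aligned} \tag{3.2}$$

The slow variable $r$ acts as fatigue: prolonged use switches the feedback off. The bounds on size, weights, and regularity follow from the formulas, since the only sum with an unbounded number of terms is an average.

**Proof of Theorem 1(a) and (b).** The equation for $r$ has one bounded solution, with values in $[0,\kappa]$. Put $r_*=\min(r,8)$. Almost everywhere,

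$$g\le\theta(u_{\rm on})\mathbf 1_{\{r<8\}}\le T\dot r_*+8/\kappa.$$

Integration over an interval $I$ gives

$$\Lambda_0\int_I g\le\frac{\kappa T+|I|}{4}. \tag{3.3}$$

Define

$$\omega(t)=\int_0^\infty\exp\Big(-\tau+2\Lambda_0\int_{t-\tau}^t g\Big)\,d\tau.$$

By inequality 3.3, $1\le\omega\le2e^{\kappa T/2}$. Also $\dot\omega=-\omega+1+2\Lambda_0g\omega$, so

$$\int_0^\infty e^{-\tau}\Lambda_0\,(g\omega)(t-\tau)\,d\tau=\frac{\omega(t)-1}{2}.$$

It follows that the map

$$x(\cdot)\ \longmapsto\ \int_0^\infty e^{-\tau}\big(g\,G(x,u)\big)(\cdot-\tau)\,d\tau$$

contracts by a factor $1/2$ in the norm $\sup_t\|x(t)\|/\omega(t)$. Its fixed point is the unique bounded solution.

The $k$th iterate, starting from 0, has uniform error $O(2^{-k}e^{\kappa T/2})$. It is computed by a trace network with $1+(n+1)k$ variables. Lemma 1 now gives (b). Uniform limits of dynamic networks are time invariant and have fading memory (Maass & Sontag, 2000, theorem 1), which gives the first claim of (a).

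Now let $(\tilde r,\tilde x)$ start from 0 at time $t_0$. Let $0<\eta\le1$ and $t\ge t_0+\kappa T(1+\ln(\kappa/\eta))$. On $I=[t-\kappa T,t]$ we have $0\le r-\tilde r\le\eta$. If $\tilde r(t)\ge2$, both outputs vanish.

Otherwise $\tilde r\le2e$ on $I$, because $\tilde r$ decays at a relative rate of at most $1/(\kappa T)$. Hence $r,\tilde r\le7$ on $I$, and both solutions have the same gain $g$ there. Gronwall's inequality and inequality 3.3 give $\|x(t)-\tilde x(t)\|=O(e^{-\kappa T/2})$. The outputs therefore differ by $O(\eta+e^{-\kappa T/2})$. Taking $\eta$ to be a small multiple of $\varepsilon$ completes (a). ∎

**3.3 The Lower Bound.** We defeat one stage of the cascade with each table. This follows the pattern of pointer-chasing arguments in communication complexity (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993). As in Abelson (1980), we count real variables in place of bits. Since our maps are merely continuous, the count needs the following classical consequence of dimension theory.

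**Lemma 2.** *Let $\Gamma\colon[0,1]^N\to\mathbb R^{N-1}$ be continuous. There are a set $X\subseteq[0,1]^N$ on which $\Gamma$ is constant and a coordinate that takes every value in $[0,1]$ on $X$.*

**Proof.** We use the $N$-dimensional Hex theorem (Gale, 1979). It states that if a cubical grid in $[0,1]^N$ is colored with $N$ colors, some monochromatic path joins two opposite faces. Consecutive points of the path differ by at most one grid step in each coordinate.

Fix $\eta>0$. Call $j\in\{1,\dots,N\}$ good for $\xi$ if every coordinate of $\Gamma(\xi)$ has distance at least $\eta/(2N)$ from $\eta(\mathbb Z+j/N)$. Each of the $N-1$ coordinates excludes at most one $j$, so a good $j$ exists.

Take a grid of mesh at most $\eta$, so fine that $\Gamma$ changes by less than $\eta/N$ between neighbors. Color each grid point by a good $j$. Along a path of color $j$, no coordinate of $\Gamma$ can cross $\eta(\mathbb Z+j/N)$. Thus $\Gamma$ varies by at most $\eta$ along some path on which one coordinate takes all grid values.

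Let $\eta\to0$. Pass to a subsequence for which this coordinate is fixed and the values of $\Gamma$ on the paths converge to a point $y$. By compactness, $X=\Gamma^{-1}(y)$ has the required property. ∎

**Proof of Theorem 1(c).** Set

$$M=m^2+m+1,\qquad \delta=\frac1{2nM}.$$

Fix a smooth function $b$ supported in $(-\frac12,\frac12)$, with $b_0=b(0)>0$ and $|b|,|b'''|,|b''''|\le1$. Three integrations by parts show that, for every smooth $\chi$ supported in $(0,\frac12)$ and every $p\in[0,\frac12]$,

$$-\frac14\int_0^{1/2}\chi'''(s)\,\theta(s-p)\,ds=\chi(p). \tag{3.4}$$

All our inputs vanish before time $-1$. On $[-1,0]$ only $u_{\rm on}$ changes: it rises to 1, where it then stays. Hence $x(0)=0$, and $r\le1$ until time $T-1$. During $[0,T-1]$, as long as $\|x\|\le1$, system 3.2 reduces to

$$\dot x=V(x,u),\qquad y=a.$$

We assume for now that the construction ends by time $T-1$.

For $k=0,\dots,K$ we construct a time $t_k$ and a set $P_k$ of admissible input histories on $(-\infty,t_k]$. At time $t_k$ they will have these properties:

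1. The input is $(1,0,0,0,0)$, and $|x_i|\le k\delta$ for all $i$.
2. The set of values of $a$ over $P_k$ is $[0,1]$.
3. The first $k$ stages of the cascade have the same state for all histories in $P_k$.

Note that $K\le m<M$, so $K\delta\le1/2$.

To obtain $P_0$, let $\alpha$ range over $[0,1]$. Move $u_{\rm pos}$ to $-\alpha$ in one time unit. Apply a pulse of $u_{\rm amp}$ with integral $\ln2$ in two time units, and return $u_{\rm pos}$ to 0 in one more. At $t_0=4$ we have $a=\alpha$.

Suppose that $P_k$ has been constructed, with $k<K$. For $e=1,\dots,M$, choose a history in $P_k$ with address $a_e=(e-\frac12)/M$. We extend these histories in four steps.

*Step 1: Presenting a table.* The $nM$ points

$$p_{i,e}=\frac{i-1+a_e}{2n}$$

are the midpoints of the consecutive intervals of length $\delta$ in $[0,\frac12]$. For $\xi\in[0,1]^{nM}$, put

$$\chi_\xi(s)=\delta^4\sum_{i,e}\xi_{i,e}\,b\Big(\frac{s-p_{i,e}}{\delta}\Big).$$

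Sweep $u_{\rm pos}$ from 0 to $1/2$ at unit speed, with $u_{\rm tab}=-\chi_\xi'''(u_{\rm pos})/4$ and $u_{\rm sel}=u_{\rm amp}=0$. This is admissible, since $|\chi_\xi'''|\le\delta$ and $|\chi_\xi''''|\le1$.

The address does not move, and each $x_i$ stays within $\delta$ of its previous value. By equation 3.4, the net change of $x_i$ after the $e$th history is exactly $b_0\delta^4\xi_{i,e}$.

*Step 2: Finding an entry that the next stage misses.* By property 3, the trajectory of the first $k$ stages during the sweep depends on $\xi$ but not on $e$. Let $\Gamma_0(\xi)$ be their final state. There are two cases for stage $k+1$.

Case 1: Its dimension is less than $n$. Let $\Gamma_e(\xi)$ be its final state after the $e$th history, and put $\Gamma=(\Gamma_0,\Gamma_1,\dots,\Gamma_M)$. This map has at most $m+(n-1)M<nM$ coordinates.

Case 2: It is affine. Its final state is $A(\xi)h+B(\xi)$, where $h$ is its state at $t_k$. The matrix $A(\xi)$ and the vector $B(\xi)$ do not depend on $e$. Put $\Gamma=(\Gamma_0,A,B)$. This map has at most $m+m^2<nM$ coordinates.

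In both cases $\Gamma$ is continuous, by continuous dependence of solutions on parameters, applied to one module after another. Lemma 2 gives a set $X$ on which $\Gamma$ is constant and a pair $(i,e)$ such that $\xi_{i,e}$ takes every value in $[0,1]$ on $X$.

Keep only the $e$th history, followed by the tables $\xi\in X$. The first $k+1$ stages now have a common state. All remaining histories receive the same input in steps 3 and 4, so these stages continue to agree.

*Step 3: Moving the entry into the address.* Put $q_i=(i-\frac12)/(2n)$ and $\chi(s)=\delta^4b((s-q_i)/\delta)$. Sweep $u_{\rm pos}$ back to 0 at unit speed, with $u_{\rm sel}=-\chi'''(u_{\rm pos})/4$ and $u_{\rm tab}=u_{\rm amp}=0$.

The $x_j$ do not move. The address stays within $\delta/8$ of $a_e$, and hence in $[0,1]$. By equation 3.4 it ends at $a_e+b_0\delta^4x_i/n$. As $\xi$ ranges over $X$, the address therefore fills an interval

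$$[a_*,a_*+\lambda]\subseteq[0,1],\qquad \lambda=b_0^2\delta^8/n.$$

*Step 4: Amplifying.* Move $u_{\rm pos}$ to $a_*/(1-\lambda)\in[0,1]$. Apply a nonnegative pulse of $u_{\rm amp}$ with integral $\ln(1/\lambda)$, and return $u_{\rm pos}$ to 0. The pulse dilates the interval of addresses about $u_{\rm pos}$ by the factor $1/\lambda$. It maps this interval onto $[0,1]$, and all intermediate values lie in $[0,1]$. This defines $P_{k+1}$.

The four steps take at most $4+\ln(1/\lambda)$ time units. Hence $t_K+1\le C_1K\ln(2nm)$ for an absolute constant $C_1\ge1$. If this quantity is at most $T$, the construction does end by time $T-1$.

In that case $P_K$ contains two histories with the same current input and the same state of the whole cascade, for which $\mathcal F_{n,T}$ has the values 0 and 1. The cascade errs by at least $1/2$ on one of them. This proves inequality 3.1 with $c=1/C_1$. ∎

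**3.4 Removing Feedback from an Arbitrary Regular System.** We first show that a timing signal turns dynamic synapses into integrators that can be reset.

A *program* runs on a compact time interval divided into finitely many closed *pieces*. It has registers $c_1,\dots,c_m$. Each register is *active* on finitely many disjoint closed intervals, each a union of pieces, and it starts each of these intervals at 0. On an active piece, $\dot c_j$ is a continuous function of $t$, $u(t)$, and the active registers of lower index. Depth is defined as for trace networks.

**Lemma 3.** *Repeat a program with a period $P$ greater than its duration. For every $\eta>0$, there is a trace network with a timing signal of period $P$, with $m$ variables and no greater depth, that has the following property. Whenever $c_j$ is active, it lies within $\eta$ of a continuous function of $h_j$ and the timing signal.*

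**Proof.** All register contents are bounded uniformly in $u$. Suppose that the earlier registers can be reproduced with any prescribed accuracy. Evaluate the rule for $\dot c_j$ on these approximations. Multiply it by a continuous periodic cutoff with values in $[0,1]$ that vanishes at the ends of the pieces and outside the active intervals. Choose the cutoff equal to 1 on the active intervals, except on a set of small measure.

Call the result $v(t)$. If $t_0$ is the start of the current active interval, $\int_{t_0}^t v$ can be made arbitrarily close to $c_j(t)$.

Feed $e^{-(t-t_0)/\gamma}v(t)$ to a trace $h_j$ with time constant $\gamma$. Then

$$e^{(t-t_0)/\gamma}h_j(t)=\int_{t_0}^t v+\sum_{I'}e^{-(t_0-\min I')/\gamma}\int_{I'}v,$$

where $I'$ ranges over the earlier active intervals. The sum tends uniformly to 0 as $\gamma\to0$. The factor $e^{(t-t_0)/\gamma}$ extends to a continuous function of the timing signal, since the active intervals are disjoint and closed. ∎

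The construction below is a Newton iteration on trajectories, carried out in blocks of time. It draws on waveform relaxation (Lelarasmee, Ruehli, & Sangiovanni-Vincentelli, 1982), the parareal method (Lions, Maday, & Turinici, 2001), and parallel evaluation of recurrent networks (Lim, Zhu, Selfridge, & Kasim, 2024). What we need is that each iteration gains a factor $e^{\Lambda\beta}$ in accuracy with only $O(n)$ scalar integrators. This is possible because all iterations share one coarse record of the input.

**Proof of Theorem 2.** Put

$$N=\lceil T/\beta\rceil+2,\qquad T'=N\beta,\qquad A=e^{\Lambda\beta},\qquad \eta=\frac1{8A^3}.$$

Let $z$ be the solution with $z(0)=0$. We approximate it on $[0,2T']$ by a program that runs on $[-\beta,2T']$.

Divide each block $I_k=[k\beta,(k+1)\beta]$ into $\lceil2\beta/\eta\rceil$ pieces of equal length $\mu$. On each piece of $[0,2T']$, let $\tilde u$ be the mean of $u$ over the preceding piece. Then $\|u-\tilde u\|\le\eta$.

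*The iteration.* Put $z_0\equiv0$. For $\ell\ge1$ and $0\le k<2N$, define $z_\ell$ on $I_k$ as follows. Its starting value $s_\ell$ is 0 if $k=0$. Otherwise it is the final value of $z_{\ell-1}$ on $I_{k-1}$. Let

$$\dot\zeta=f(\zeta,\tilde u),\qquad \zeta(k\beta)=s_\ell,\qquad J=D_zf(\zeta,\tilde u).$$

Let $\bar z(t)$ be $z_{\ell-1}(t)$, clipped coordinatewise to the cube of radius $\eta A$ around $\zeta(t)$. Set

$$\dot z_\ell=f(\bar z,u)+J\,(z_\ell-\bar z),\qquad z_\ell(k\beta)=s_\ell. \tag{3.5}$$

*The error.* Write $E_{\ell,k}=\sup_{I_k}\|z_\ell-z\|$ and $E_{\ell,-1}=0$. Let $v$ solve $\dot v=f(v,u)$ on $I_k$, starting from $s_\ell$. Gronwall's inequality gives

$$\|v-z\|\le AE_{\ell-1,k-1},\qquad \|v-\zeta\|\le\eta A.$$

Thus $v$ lies in the clipping cube, and

$$\|\bar z-v\|\le\|z_{\ell-1}-v\|\le E_{\ell-1,k}+AE_{\ell-1,k-1}.$$

Throughout that cube, $D_zf(\cdot,u)$ differs from $J$ by at most $\Lambda\eta A$. Subtracting the equation for $v$ from equation 3.5 gives

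$$\|\dot z_\ell-\dot v\|\le\Lambda\|z_\ell-v\|+\Lambda\eta A\|\bar z-v\|.$$

Hence $\|z_\ell-v\|\le\eta A^2\sup_{I_k}\|\bar z-v\|$. With $Q=4A$, these estimates yield

$$E_{\ell,k}\le\frac Q2\,E_{\ell-1,k-1}+\frac1{2Q}\,E_{\ell-1,k}.$$

Since $\|f(0,u)\|\le\Lambda$, we have $E_{0,k}\le A^{k+1}$. Induction on $\ell$ gives

$$E_{\ell,k}\le Q^{2k+1-\ell}.$$

For $\ell_*=4N+\lceil\log_4(\Lambda/\varepsilon)\rceil$, the value $\psi(z_{\ell_*})$ is therefore within $\varepsilon/4$ of $\psi(z)$. On $[T',2T']$ it is within $5\varepsilon/4$ of $\mathcal Fu$.

*The registers.* For block $I_k$ we use three kinds of registers, all active on $I_{k-1}\cup I_k$.

1. There are $d\lceil2\beta/\eta\rceil\le17d\,e^{4\Lambda\beta}$ registers for the values of $\tilde u$. Each integrates an input over one piece and then holds its value.
2. For each $\ell$, there are $n$ registers for $s_\ell$. If $\ell=1$ or $k=0$, they stay at 0. Otherwise they integrate $s_{\ell-1}/\beta+\dot z_{\ell-1}$ over $I_{k-1}$, using the quantities of that block, and hold the result during $I_k$.
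3. For each $\ell$, there are $n$ registers for a correction $c_\ell$. Let $\dot\Phi=J\Phi$, with $\Phi(k\beta)$ the identity matrix. The correction stays at 0 until $k\beta$ and then obeys
$$\dot c_\ell=\Phi^{-1}\big(f(\bar z,u)-J\bar z\big).$$

Variation of constants shows that $z_\ell=\Phi\,(s_\ell+c_\ell)$. On each piece, $\zeta$, $J$, and $\Phi$ are continuous functions of $t$, $s_\ell$, and the values of $\tilde u$ already recorded. They need no registers of their own.

The dependencies are acyclic in the order $\tilde u,s_1,c_1,s_2,c_2,\dots$. Blocks whose indices agree modulo 3 can use the same registers. The program thus has depth $O(T/\beta)$ and $O(nT/\beta+e^{4\Lambda\beta})$ registers.

*Covering all times.* Repeat the program with period $P=3T'$. On each component of

$$O=(T',2T')\setminus\mu\mathbb Z,$$

the value $\psi(z_{\ell_*})$ is a continuous function of time and the active registers. The 18 translates of $O$ by $jT'/3$ and $jT'/3+\mu/2$, for $j=0,\dots,8$, cover the circle $\mathbb R/P\mathbb Z$.

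Run one shifted copy of the program for each translate, and combine the outputs by a continuous partition of unity subordinate to this cover. Lemmas 3 and 1 turn the result into a dynamic network with error at most $2\varepsilon$ and the stated size and depth.

For depth 1, take $\beta=1$ and $\eta=\varepsilon e^{-2\Lambda T'}/(4\Lambda)$. Keep every value of $\tilde u$ in a separate register for the whole run. The solution driven by $\tilde u$ from 0 stays within $\varepsilon/(4\Lambda)$ of $z$, and it is a static function of time and these $e^{O(T)}$ registers. The same covering completes the proof. ∎

## 4 Computations on Sampled Patterns

The lower bound of section 3 uses the fact that a continuous signal can carry a long table in a short time. If only one number arrives per step, the cost of removing feedback is smaller, and the same method determines it.

A *sampled system* has inputs $u_1,\dots,u_T\in[0,1]$, states $z_t=f_t(z_{t-1},u_t)$ with $z_0=0$, and outputs $\psi_t(z_t)$. A *sampled cascade* has $m\ge1$ scalar variables with fixed initial values. The new value of each variable is a function of its old value, of $u_t$, and of the old and new values of the earlier variables. Its output is a function of $u_t$ and the current state. In both models, all maps are continuous and may depend on $t$. Errors are measured over all steps $t\le T$.

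**Theorem 3.** *Let $n\ge2$ and $T\ge5n$.*

*(a) Every sampled system with $n$ state variables is reproduced exactly by a sampled cascade with at most $2\sqrt{nT}+1$ variables, each updated affinely in its own old value.*

*(b) There is a sampled system with $n+1$ state variables for which every sampled cascade with error less than $1/2$ has at least $\sqrt{nT}/9$ variables.*

**Proof.** For (a), use $B=\lceil\sqrt{nT}\rceil$ variables as a buffer that is overwritten in each block of $B$ steps. At the end of a block, compute the state of the system from the buffer and the previous checkpoint, and write it into $n$ fresh variables. This takes $B+n\lfloor T/B\rfloor$ variables. Every output is a continuous function of the buffer and the latest checkpoint.

For (b), put $M=\lfloor\sqrt{T/(5n)}\rfloor$. Choose continuous functions $\alpha_e$ and $\sigma_i$ with $\alpha_e(e'/M)=\mathbf 1_{\{e=e'\}}$ and $\sigma_i(i'/n)=\mathbf 1_{\{i=i'\}}$, for $1\le e,e'\le M$ and $1\le i,i'\le n$. The system has state $(a,x_1,\dots,x_n)$ and output $a$.

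Its first step sets $a=u_1$. It then works in rounds of $nM+1$ steps. The first $nM$ steps of a round are indexed by the pairs $(i,e)$, and step $(i,e)$ adds $\alpha_e(a)u_t$ to $x_i$. The last step sets $a=\sum_i\sigma_i(u_t)x_i$ and clears the $x_i$.

Suppose that $m<nM/2$. Divide the cascade into $K$ consecutive stages of at most $\lfloor n/2\rfloor$ variables, with $K\le3m/n+1\le5M/2$. We maintain properties 2 and 3 from section 3.3, which hold for $k=0$ after the first step.

In each round, choose histories with the addresses $e/M$ and present a table $\xi\in[0,1]^{nM}$. The map $\Gamma$ of case 1 now has at most $m+nM/2<nM$ coordinates. Lemma 2 supplies $X$ and $(i,e)$. Keep the $e$th history, the tables in $X$, and the final input $i/n$. Then $a=\xi_{i,e}$ again fills $[0,1]$, and one more stage has a common state.

All $K$ rounds end by time $1+K(nM+1)\le5nM^2\le T$. At that point the cascade errs by at least $1/2$ on some history. Hence $m\ge nM/2\ge\sqrt{nT}/9$. ∎

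## 5 Conclusion

Feedback does not enlarge the class of fading memory filters that dynamic networks can approximate, but it can reduce the number of state variables by a factor almost as large as the memory span. Under the assumptions of corollary 2, the worst-case factor is of order $T/\log nT$. No amount of static computation, numerical precision, or linear recurrence lowers it.

The size of a feedback loop also matters. The loop in system 3.2 has $n+1$ variables, and corollary 1 applies to cascades of arbitrary nonlinear loops with $n-1$ variables each.

Depth matters even in the original model, without a timing signal. For $n=1$, theorem 1(b) gives a feedforward network with $O(T)$ dynamic synapses. By corollary 1, approximating it within a small constant at depth 1 takes $e^{\Omega(T)}$ dynamic synapses.

Three limitations remain. We have not shown that the timing signal can be omitted from theorem 2; without it, our bounds for $\mathcal F_{n,T}$ differ by a logarithmic factor. The upper bounds place no limit on the number of static gates or the size of the weights. Finally, the hard network is noise free, amplifies very small details of its input, and has a nonanalytic activation function. The corresponding costs for noisy or analytic recurrent circuits remain open.

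## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM, 27*, 384–392.

Boyd, S., & Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems, 32*, 1150–1161.

Gale, D. (1979). The game of Hex and the Brouwer fixed-point theorem. *American Mathematical Monthly, 86*, 818–827.

Heo, G., Ngotiaoco, T., Irie, K., Gershman, S. J., & Sabatini, B. L. (2026). *Why depth matters in parallelizable sequence models: A Lie algebraic view*. arXiv:2603.05573.

Lelarasmee, E., Ruehli, A. E., & Sangiovanni-Vincentelli, A. L. (1982). The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems, 1*, 131–145.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks, 6*, 861–867.

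Lim, Y. H., Zhu, Q., Selfridge, J., & Kasim, M. F. (2024). Parallelizing non-linear sequential models over the sequence length. In *International Conference on Learning Representations*.

Lions, J.-L., Maday, Y., & Turinici, G. (2001). Résolution d'EDP par un schéma en temps « pararéel ». *Comptes Rendus de l'Académie des Sciences, Série I, 332*, 661–668.

Maass, W., Joshi, P., & Sontag, E. D. (2007). Computational aspects of feedback in neural circuits. *PLoS Computational Biology, 3*, e165.

Maass, W., & Sontag, E. D. (2000). Neural systems as nonlinear filters. *Neural Computation, 12*, 1743–1772.

Merrill, W., Petty, J., & Sabharwal, A. (2024). The illusion of state in state-space models. In *International Conference on Machine Learning*.

Miller, J., & Hardt, M. (2019). Stable recurrent models. In *International Conference on Learning Representations*.

Muca Cirone, N., Orvieto, A., Walker, B., Salvi, C., & Lyons, T. (2024). *Theoretical foundations of deep selective state-space models*. arXiv:2402.19047.

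Natschläger, T., Maass, W., Sontag, E. D., & Zador, A. (2001). Processing of time series by neural circuits with biologically realistic synaptic dynamics. In *Advances in neural information processing systems, 13* (pp. 145–151). Cambridge, MA: MIT Press.

Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing, 22*, 211–219.

Papadimitriou, C. H., & Sipser, M. (1984). Communication complexity. *Journal of Computer and System Sciences, 28*, 260–269.

Tsodyks, M., Pawelzik, K., & Markram, H. (1998). Neural networks with dynamic synapses. *Neural Computation, 10*, 821–835.

Wang, S., & Xue, B. (2023). *State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory*. arXiv:2309.13414.

Zubić, N., Li, Q., Wang, Y., & Scaramuzza, D. (2026). *On the expressive power and limitations of multi-layer SSMs*. arXiv:2604.14501.
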